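\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{The Computational Price of Fairness in $k$-submodular Maximization:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

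\begin{document}
\maketitle

\begin{abstract}
Nonnegative $k$-submodular functions can be maximized within a constant factor under size, matroid and knapsack constraints. Constant factors are also known under fairness constraints, which bound the use of each type from both sides, if the function is monotone or if $k=1$. We show that the general fair problem is polynomially harder. For every $k\ge2$, the best ratio attainable on $n$ elements with polynomially many oracle evaluations is $\widetilde\Theta(1/\sqrt n)$. More precisely, we determine the best ratio for \emph{every} fairness constraint, up to logarithmic factors. It is $\max\{m/n,1/(r+1)\}$, where $n-m$ is the largest lower bound and $r$ is the largest number of elements that can receive the remaining types. We also determine the benefit of further evaluations: for fixed $0<\epsilon<1/2$, ratio $n^{-1/2+\epsilon}$ takes $\exp(\widetilde\Theta(n^{2\epsilon}))$ of them. The lower bounds are unconditional, apply to randomized algorithms, and hold already for splitting the ground set into two parts of prescribed sizes.
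\end{abstract}

\section{Introduction}

Submodular functions describe diminishing returns, and maximizing them is the basis of many selection tasks, such as choosing seeds in a social network~\cite{KKT}. When each selected element must also receive one of $k$ types, the standard model is a $k$-submodular function~\cite{HK}. Its best-known uses, influence maximization with several topics and placement of several kinds of sensors, have monotone objectives~\cite{OY}.

Monotonicity can fail once one type harms another. Suppose that users of a network are given an incumbent product (type~1) or a new product (type~2). A user of the new product gains one unit for each neighbor who is not tied to the incumbent. The total gain is nonnegative and $2$-submodular, but it is not monotone.

\textbf{Hardness.} In $k$-submodular maximization, dropping monotonicity has usually changed only the constant. Iwata, Tanigawa and Yoshida~\cite{ITY} gave an unconstrained $1/2$-approximation for all nonnegative functions. They also showed that $1/2$ is asymptotically optimal as $k$ grows, even for monotone functions. Recent algorithms for non-monotone functions reach $1/2$ under a total size or knapsack constraint~\cite{CCG} and $0.48$ under a matroid constraint~\cite{WWY}. Upper bounds on the individual types also allow a constant ratio~\cite{SEN}.

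\textbf{Fairness in $k$-submodular maximization.} Zhu, Basu and Pavan~\cite{ZBP} proposed to use each type $i$ between $\ell_i$ and $u_i$ times, within a total budget $B$. For monotone functions they obtained ratio $1/3$, which equals the guarantee of Ohsaka and Yoshida~\cite{OY} for upper bounds alone. They asked what the price of fairness is, and found it to be small in their experiments. Lower bounds are also harmless for $k=1$, where a non-monotone function can be maximized within a constant factor over sets of any prescribed size~\cite{BFNS}.

These results raise a question about the model itself: \emph{does fairness always cost only a constant factor in approximability, and if not, which fairness constraints are expensive?} We answer both parts.

\subsection{Our Contributions}

Number the types so that $\ell_1$ is the largest lower bound. Let $m=n-\ell_1$, and let $r\le m$ be the largest number of elements that a fair solution can give to types $2,\dots,k$. We show that the best ratio attainable with polynomially many oracle evaluations is
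\[
\widetilde\Theta\Bigl(\max\Bigl\{\frac mn,\ \frac1{r+1}\Bigr\}\Bigr),
\]
where $\widetilde\Theta$ hides factors polylogarithmic in $nk$.

First, we give a polynomial-time algorithm that achieves this ratio with no logarithmic loss and always satisfies the fairness constraint exactly (Theorem~\ref{th:alg}). In particular, the ratio is an absolute constant, for every $k$, whenever no type is required on more than $99\%$ of the elements. With time $(nk)^{O(t)}$, the second term improves to $\min\{1,t/r\}$.

Second, we prove a nearly matching lower bound for each fairness constraint separately, and for every number of evaluations (Theorem~\ref{th:hard}). This is our main result. The worst constraints have $m=r\approx\sqrt n$ and force a loss of about $\sqrt n$ (Corollary~\ref{cor:price}). In the hard functions, only one type ever has a negative marginal gain.

Third, we show that the difficulty persists for explicit objectives. With two types and pairwise terms, the problem contains Densest $m$-Subgraph (Section~\ref{sec:explicit}).

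We know of no earlier guarantee for non-monotone $k$-submodular functions with lower bounds on the types. Nor do we know of an earlier super-constant hardness bound for $k$-submodular maximization under constraints that only count the types. Our results do not improve the ratio for monotone functions.

\subsection{Related Work}

Ward and \v{Z}ivn\'y~\cite{WZ} characterized $k$-submodularity by marginal gains and gave an unconstrained $1/3$-approximation. The ratio $k/(2k-1)$ of~\cite{ITY} for monotone functions was recently proved optimal by Chen~\cite{Chen}. Aggarwal~\cite{Agg} approaches the same ratio for non-monotone functions when $k\ge5$. The constraints in~\cite{OY,CCG,WWY,SEN} are all closed under removing elements, which fairness constraints are not.

For set functions, El Halabi et al.~\cite{EMN} studied lower and upper bounds on groups of elements. Their streaming guarantee for non-monotone objectives depends on an \emph{excess ratio}, of which $m/n$ is the analogue, and their corresponding lower bound concerns memory. Vondr\'ak~\cite{Von} ruled out constant ratios for non-monotone maximization over the bases of a general matroid. His bound cannot hold for a prescribed cardinality, by~\cite{BFNS}. In our setting the hardness comes from the interaction between two types. Factors near $\sqrt n$ are known for size-constrained submodular \emph{minimization}~\cite{SF}.

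We use several known ideas. The algorithm uses the sampled greedy method of Feldman, Harshaw and Karbasi~\cite{FHK}, a comparison of two disjoint solutions as in Gupta et al.~\cite{GRST}, and the matroid of extendable sets~\cite{EMN}. The lower bound follows the hidden-set method of~\cite{FMV,SF}, and it symmetrizes a function of two sets as in Kolmogorov's submodular relaxations~\cite{Kol}. The main new ingredient is the function of two sets in Section~\ref{sec:construction}, which hides a product of two counts while remaining submodular in each argument.

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation and states the problem. Sections~\ref{sec:alg} and~\ref{sec:hard} contain the algorithms and the lower bound. Section~\ref{sec:price} combines them.

\section{Preliminaries}\label{sec:prelim}

Let $|V|=n$ and $k\ge2$. An \emph{assignment} $\bx\in(k+1)^V$ gives each $e\in V$ a value $\bx(e)\in\{0,1,\dots,k\}$, where $0$ means unassigned. Put $\supp_i(\bx)=\{e:\bx(e)=i\}$, $\supp(\bx)=\{e:\bx(e)\neq0\}$ and $|\bx|=|\supp(\bx)|$. We identify $\bx$ with its set of element-type pairs and write $\bx\preceq\by$ for inclusion. For disjoint supports, $\bx+\by$ is the union. The assignment $\one_S$ gives type~1 to $S$ and leaves the other elements unassigned. For $e\notin\supp(\bx)$, the marginal gain is $\Delta_{e,i}f(\bx)=f(\bx+(e,i))-f(\bx)$.

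The assignment $\bx\sqcap\by$ consists of the common pairs of $\bx$ and $\by$. The assignment $\bx\sqcup\by$ is their union, except that elements given two different types become unassigned.

\begin{definition}[$k$-submodular functions]
A function $f:(k+1)^V\to\mathbb R$ is $k$-submodular if, for all $\bx,\by$,
\begin{equation}\label{eq:ksub}
f(\bx)+f(\by)\ge f(\bx\sqcap\by)+f(\bx\sqcup\by).
\end{equation}
\end{definition}

By Ward and \v{Z}ivn\'y~\cite{WZ}, this is equivalent to the following two conditions together.
\begin{itemize}[nosep]
\item \emph{Orthant submodularity:} $\Delta_{e,i}f(\bx)\ge\Delta_{e,i}f(\by)$ whenever $\bx\preceq\by$ and $e\notin\supp(\by)$.
\item \emph{Pairwise monotonicity:} $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\ge0$ whenever $i\ne j$ and $e\notin\supp(\bx)$.
\end{itemize}

\begin{definition}[Fair and extendable assignments~\cite{ZBP}]
Given integers $0\le\ell_i\le u_i$ and $B$, an assignment $\bx$ is \emph{fair} if $|\bx|\le B$ and $\ell_i\le|\supp_i(\bx)|\le u_i$ for all $i\in[k]$. It is \emph{extendable} if its counts $n_i=|\supp_i(\bx)|$ satisfy
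\begin{equation}\label{eq:ext}
n_i\le u_i\ \text{ for all } i\in[k],\qquad \sum_{i=1}^k\max\{n_i,\ell_i\}\le B.
\end{equation}
The \emph{deficit} of type $i$ is $\delta_i(\bx)=\max\{0,\ell_i-n_i\}$.
\end{definition}

Every part of a fair assignment is extendable. An extendable $\bx$ becomes fair when $\delta_i(\bx)$ further elements receive type $i$, for each $i$.

\begin{problem}[Fair $k$-submodular maximization]\label{prob}
Given the bounds and a value oracle for a nonnegative $k$-submodular function $f$, find a fair assignment of maximum value.
\end{problem}

We write $\bo$ for an optimal solution and $\OPT=f(\bo)$. An algorithm has ratio $\alpha$ if its output is always fair and has expected value at least $\alpha\cdot\OPT$. It may evaluate $f$ on any assignment, fair or not.

\begin{remark}
We assume that the constraint is feasible, so without loss of generality $\sum_i\ell_i\le B\le n$ and $\ell_1=\max_i\ell_i$. The two parameters of the constraint are
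\[
m=n-\ell_1,\qquad r=\min\Bigl\{B-\ell_1,\ \sum_{i\ge2}u_i\Bigr\}\le m.
\]
In a fair assignment, at most $m$ elements lack type~1 and at most $r$ have a type in $\{2,\dots,k\}$. Some fair assignment attains both bounds, since $\sum_{i\ge2}\ell_i\le r\le\sum_{i\ge2}u_i$ and $\ell_1+r\le B$.
\end{remark}

\section{Fair Approximation Algorithms}\label{sec:alg}

With a non-monotone objective, the elements added to meet the lower bounds can destroy the value already collected. We control this loss in two ways. \textsc{Fair-Sample} (Algorithm~\ref{alg:sample}) builds a small greedy solution and fills the deficits at random. \textsc{Fair-Complement} (Algorithm~\ref{alg:comp}) guesses a few pairs of types $2,\dots,k$, and then optimizes the set of elements that do \emph{not} receive type~1.

The second algorithm calls \textsc{Random-Greedy} of Buchbinder et al.~\cite{BFNS}. Given a nonnegative submodular set function $h$ and an integer $b$, this polynomial-time procedure returns a set of size at most $b$ with expected value at least $\mathrm e^{-1}\max_{|A|\le b}h(A)$.

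\begin{algorithm}[ht]
\caption{\textsc{Fair-Sample}}\label{alg:sample}
\small
\textbf{Input}: $f$ and the fairness constraint.\quad \textbf{Output}: a fair assignment.
\begin{algorithmic}[1]
\STATE Put each element into $W$ independently with probability $1/4$, and set $\bs\gets\zero$.
\WHILE{$|\bs|<\lfloor m/2\rfloor$ and some $(e,i)$ with $e\in W\setminus\supp(\bs)$ has $\bs+(e,i)$ extendable and $\Delta_{e,i}f(\bs)>0$}
\STATE Add to $\bs$ such a pair of largest gain, breaking ties by a fixed order.
\ENDWHILE
\STATE Choose a uniformly random assignment $\by$ on $V\setminus\supp(\bs)$ with exactly $\delta_i(\bs)$ elements of each type $i$.
\STATE \textbf{return} $\bs+\by$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Fair-Complement}}\label{alg:comp}
\small
\textbf{Input}: $f$, a fairness constraint with $m\le n/4$, and an integer $t\ge1$.\quad \textbf{Output}: a fair assignment.
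\begin{algorithmic}[1]
\FOR{every extendable $\bz$ with $|\bz|\le t$ and $\supp_1(\bz)=\emptyset$}
\STATE Let $V'=V\setminus\supp(\bz)$, $m'=m-|\bz|$, and $h(A)=f(\bz+\one_{V'\setminus A})$ for $A\subseteq V'$.
\STATE Let $A_0$ be the output of \textsc{Random-Greedy} for $h$ and $m'$.
\STATE Choose $A_1$ uniformly among the $m'$-subsets of $V'$ that contain $A_0$.
\STATE Choose $A_2$ uniformly among all $m'$-subsets of $V'$.
\STATE For $j=1,2$, choose a uniformly random $\by_j$ on $A_j$ with $\delta_i(\bz)$ elements of each type $i\ge2$ and none of type~1.
\STATE Record the candidates $\bx_j=\bz+\one_{V'\setminus A_j}+\by_j$ for $j=1,2$.
\ENDFOR
\STATE \textbf{return} the best candidate
\end{algorithmic}
\end{algorithm}

The full algorithm uses exhaustive search if $n\le3$. Otherwise it runs \textsc{Fair-Sample}, also runs \textsc{Fair-Complement} if $m\le n/4$, and returns the best result.

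\begin{theorem}\label{th:alg}
For every integer $t\ge1$, the algorithm runs in time $(nk)^{O(t)}$ and solves Problem~\ref{prob} with ratio at least
\[
\frac1{2000}\max\Bigl\{\frac mn,\ \min\Bigl\{1,\frac tr\Bigr\}\Bigr\},
\]
where the minimum is read as $1$ if $r=0$.
\end{theorem}

The time bound holds because there are at most $(nk+1)^t$ choices of $\bz$. We have not optimized the constant. The proof of the ratio needs two facts on random assignments and one lemma for each algorithm.

\subsection{Properties of Random Assignments}

The first fact is standard; see~\cite{FMV}.

\begin{lemma}\label{lem:sub}
Let $h$ be a submodular set function on $U$, and let the random set $R\subseteq U$ contain each element with probability exactly $p$. Then $\E h(R)\ge p\,h(U)+(1-p)h(\emptyset)$.
\end{lemma}
\begin{proof}
Order $U$, and let $w_e$ be the marginal gain of $e$ with respect to all its predecessors. Then $h(R)\ge h(\emptyset)+\sum_{e\in R}w_e$, with equality for $R=U$. Take expectations.
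\end{proof}

The second fact extends a sampling lemma of~\cite{BFNS} to $k$ types. It bounds the probability of each type separately, so it applies even when every element is assigned.

\begin{lemma}\label{lem:fill}
Fix $\bx$, and let $\by$ be a random assignment on $V\setminus\supp(\bx)$ with $\Pr[\by(e)=i]\le p$ for all $e$ and all $i\in[k]$. Then $\E f(\bx+\by)\ge(1-p)f(\bx)$.
\end{lemma}
\begin{proof}
Consider the compact set of all distributions that satisfy the probability bounds. Choose one that minimizes $\E f(\bx+\by)$, subject to this minimizes $\E|\by|$, and subject to both maximizes $\E|\by|^2$.

Suppose that two incomparable assignments $\by',\by''$ have positive probability. Remove an equal small mass from each, and give that mass to each of $\by'\sqcap\by''$ and $\by'\sqcup\by''$. No pair $(e,i)$ becomes more likely, and by~\eqref{eq:ksub} the expected value does not increase. If $\by'$ and $\by''$ give some element two different types, then $\E|\by|$ decreases. Otherwise $\E|\by|$ is unchanged and $\E|\by|^2$ increases. Both cases contradict our choice.

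Hence the assignments of positive probability form a chain. All nonzero members of the chain share a pair, so their total probability is at most $p$. Thus $\Pr[\by=\zero]\ge1-p$, and the claim follows from $f\ge0$.
\end{proof}

\subsection{Properties of the Two Algorithms}

\begin{lemma}\label{lem:sample}
\textsc{Fair-Sample} returns a fair assignment. For every extendable $\bw$ with $|\bw|\le\lfloor m/2\rfloor$, its expected value is at least $\frac{m}{40n}f(\bw)$.
\end{lemma}
\begin{proof}
The greedy solution $\bs$ is extendable and $B\le n$, so the deficits can be filled and the output is fair. Given $\bs$, each pair occurs in $\by$ with probability at most
\[
\frac{\ell_1}{n-|\bs|}=1-\frac{m-|\bs|}{n-|\bs|}\le1-\frac m{2n}.
\]
By Lemma~\ref{lem:fill}, it remains to prove $\E f(\bs)\ge f(\bw)/20$.

\emph{A matroid.} Call a subset of $V\times[k]$ \emph{independent} if it has at most $\lfloor m/2\rfloor$ pairs and its type counts satisfy~\eqref{eq:ext}. Here an element may occur in several pairs. These sets form a matroid, as in~\cite{EMN}. Indeed, let $I,J$ be independent with $|I|<|J|$ and counts $n_i,n_i'$. If $n_i<\min\{n_i',\ell_i\}$ for some $i$, then a pair of type $i$ from $J\setminus I$ can be added to $I$. Otherwise $\min\{n_i,\ell_i\}\ge\min\{n_i',\ell_i\}$ for all $i$, and so $\sum_i\max\{n_i,\ell_i\}<\sum_i\max\{n_i',\ell_i\}\le B$. Then any type with $n_i<n_i'$ can be used.

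\emph{Revealing the sample.} The greedy phase can be run as follows. Among the pairs whose element is unexamined, whose gain is positive, and whose addition keeps the solution independent, take the best one. Examine whether its element lies in $W$. Accept the pair if it does, and reject it otherwise. Stop when no such pair remains. This produces the same $\bs$.

Let $g_1\ge g_2\ge\cdots>0$ be the accepted gains, and let $\bs^j$ consist of the first $j$ accepted pairs. The gains are nonincreasing because marginal gains decrease and the set of candidates shrinks. Their sum is at most $f(\bs)$. Let $G$ be the sum of the rejected gains. Each step accepts with probability $1/4$, independently of the past, so $\E G\le3\,\E f(\bs)$.

\emph{Charging.} Consider the pairs $(e,i)\in\bw$ with $e\notin W$ and $\Delta_{e,i}f(\bs)>0$. If $e$ was rejected at a time when adding $(e,i)$ would have kept the solution independent, then $\Delta_{e,i}f(\bs)$ is at most the gain rejected at that time. Such pairs contribute at most $G$ in total.

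For each remaining pair, there is a first index $j\ge1$ for which $\bs^j+(e,i)$ is dependent, and $e$ was still unexamined at the $j$th acceptance. Hence $\Delta_{e,i}f(\bs)\le g_j$. Since $\bw$ is independent, the augmentation property shows that at most $j$ of these pairs have index at most $j$. As the $g_j$ are nonincreasing, these pairs contribute at most $\sum_jg_j\le f(\bs)$. By orthant submodularity, every $\bw'\preceq\bw$ supported outside $W$ therefore satisfies
\begin{equation}\label{eq:charge}
f(\bs+\bw')\le2f(\bs)+G.
\end{equation}

\emph{Two disjoint runs.} For the analysis, put each element independently into $W_1$, into $W_2$, or into neither, with probabilities $1/4$, $1/4$ and $1/2$. Let $\bs_1,\bs_2$ be the greedy solutions for $W_1,W_2$. Each is distributed as $\bs$. Let $\bw'$ be the part of $\bw$ outside $W_1\cup W_2$. Since $(\bs_1+\bw')\sqcap(\bs_2+\bw')=\bw'$ and $f\ge0$, Lemma~\ref{lem:sub} and inequalities~\eqref{eq:ksub} and~\eqref{eq:charge} give
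\[
\tfrac12f(\bw)\le\E f(\bw')\le\E f(\bs_1+\bw')+\E f(\bs_2+\bw')\le10\,\E f(\bs).\qedhere
\]
\end{proof}

Write $\bo=\bo_1+\bo'$, where $\bo_1$ consists of the pairs of type~1. Then $|\bo'|\le r$.

\begin{lemma}\label{lem:comp}
If $m\le n/4$, then \textsc{Fair-Complement} returns a fair assignment of expected value at least
\[
\tfrac1{11}\max\bigl\{f(\bo_1),\ \min\{1,t/r\}\cdot\OPT\bigr\}.
\]
\end{lemma}
\begin{proof}
Fix $\bz$. Extendability gives $\ell_1+|\bz|+\sum_{i\ge2}\delta_i(\bz)\le B\le n$, so $\sum_{i\ge2}\delta_i(\bz)\le m'$ and $\by_1,\by_2$ exist. Each candidate has exactly $|V'|-m'=\ell_1$ elements of type~1 and fills all other deficits, so it is fair. The function $h$ is nonnegative and submodular, because complementation preserves submodularity.

Apply~\eqref{eq:ksub} to $\bx_j$ and $\bz+\one_{V'}$. These assignments give different types exactly to the elements of $\supp(\by_j)$, and we obtain
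\begin{equation}\label{eq:comp}
f(\bx_j)\ge h(A_j)+h(\supp(\by_j))-h(\emptyset).
\end{equation}
Both $A_2$ and $\supp(\by_2)$ are uniformly random subsets of $V'$ of density at most $m'/|V'|\le m/n\le1/4$. Lemma~\ref{lem:sub} and~\eqref{eq:comp} give $\E f(\bx_2)\ge h(\emptyset)/2$.

Given $A_0$, the set $A_1\setminus A_0$ is a uniformly random subset of $V'\setminus A_0$ of density at most $1/4$. Thus $\E h(A_1)\ge\frac34\E h(A_0)\ge\frac3{4\mathrm e}h^*$, where $h^*=\max_{|A|\le m'}h(A)$. By~\eqref{eq:comp}, $\E f(\bx_1)\ge\frac3{4\mathrm e}h^*-h(\emptyset)$. The better candidate therefore has expected value at least
\[
\tfrac13\E f(\bx_1)+\tfrac23\E f(\bx_2)\ge\frac{h^*}{4\mathrm e}\ge\frac{h^*}{11}.
\]

The algorithm tries every $\bz\preceq\bo'$ with $|\bz|\le t$. For such a $\bz$, the set $V'\setminus\supp_1(\bo)$ has size at most $m'$, so $h^*\ge f(\bo_1+\bz)$. The choice $\bz=\zero$ gives the first bound. If $|\bo'|\le t$, the choice $\bz=\bo'$ gives the second. Otherwise, Lemma~\ref{lem:sub} applied to a uniformly random set of $t$ pairs of $\bo'$ shows that some choice has $f(\bo_1+\bz)\ge(t/r)\OPT$.
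\end{proof}

\subsection{Proof of Theorem~\ref{th:alg}}

Assume $n\ge4$. We use that $\lfloor m/2\rfloor\ge m/3$ for $m\ge2$.

\noindent\textbf{Case 1: $m>n/4$.} Here $m\ge2$, so $\lfloor m/2\rfloor\ge n/12$. By Lemma~\ref{lem:sub}, some $\bw\preceq\bo$ with $|\bw|\le\lfloor m/2\rfloor$ has $f(\bw)\ge\OPT/12$. Lemma~\ref{lem:sample} gives ratio at least $1/1920$.

\noindent\textbf{Case 2: $m\le n/4$.} Lemma~\ref{lem:comp} gives ratio $\min\{1,t/r\}/11$. This proves the theorem if $r\le1$, so let $m\ge r\ge2$. If $f(\bo_1)\ge\OPT/2$, the same lemma gives ratio $1/22$. Otherwise $f(\bo')\ge\OPT/2$, by~\eqref{eq:ksub} and $f(\zero)\ge0$. Since $|\bo'|\le m$, Lemma~\ref{lem:sub} yields $\bw\preceq\bo'$ with $|\bw|\le\lfloor m/2\rfloor$ and $f(\bw)\ge\OPT/6$. Lemma~\ref{lem:sample} then gives ratio $m/(240n)$. \hfill$\Box$

\section{A Nearly Matching Lower Bound}\label{sec:hard}

We now show that neither term of Theorem~\ref{th:alg} can be improved by more than logarithmic factors, whatever the fairness constraint.

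\begin{theorem}\label{th:hard}
There is an absolute constant $C$ with the following property. Fix any $k\ge2$ and any feasible fairness constraint with $r\ge1$. Let $N\ge1$ and $L\ge\ln(8Nn)$. Every randomized algorithm for Problem~\ref{prob} that makes at most $N$ oracle evaluations has ratio at most
\[
C\,\ln\Bigl(2+\frac mL\Bigr)\Bigl(\frac mn+\frac Lr\Bigr).
\]
This holds even for functions with $f(\zero)=0$ and $\Delta_{e,i}f\ge0$ for all $i\ge2$.
\end{theorem}

For large $C$ the bound exceeds $1$ unless
\begin{equation}\label{eq:range}
m\le n/16\qquad\text{and}\qquad L\le r/8,
\end{equation}
so we assume~\eqref{eq:range} in the proof. For an assignment $\bx$, write
\[
X=\bigcup_{i\ge2}\supp_i(\bx),\qquad A=V\setminus\supp_1(\bx).
\]
Thus $X\subseteq A$, and a fair assignment has $|X|\le r$ and $|A|\le m$.

The idea is that $k$-submodularity allows $X$ and $A$ to reinforce each other, because extending $\bx$ enlarges $X$ but shrinks $A$. We hide two sets $H_1,H_2$ and reward the product $|X\cap H_1|\cdot|A\cap H_2|$. This product alone would reveal both sets, so we subtract a product of truncated counts that cancels it on typical queries. Large queries meet the hidden sets often, so the truncation level must grow with the size of the query. That growth violates submodularity. We repair it with a concave function of the size, at the cost of the logarithm in the theorem.

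\subsection{Construction of $f$}\label{sec:construction}

Let $H\subseteq V$ be nonempty with $|H|\le m$. Put $\rho=2|H|/n\le1/2$ and $\tau(y)=L+\rho y$. For $a\ge0$ and $\tau>0$, define the smooth truncation
\[
\phi(a,\tau)=\begin{cases}a&\text{if }a\le\tau,\\ 2\tau-\tau^2/a&\text{if }a>\tau.\end{cases}
\]
We associate five set functions with $H$:
\begin{gather*}
a(Y)=|Y\cap H|,\qquad b(Y)=\phi\bigl(a(Y),\tau(|Y|)\bigr),\qquad M(Y)=2\tau(|Y|),\\
c(Y)=\int_0^{|Y|}\Bigl(6-\frac{4y}n+2\ln\frac{\tau(n)}{\tau(y)}\Bigr)dy,\qquad d(Y)=c(Y)-a(Y)+b(Y).
\end{gather*}
Call $Y$ \emph{typical} for $H$ if $a(Y)\le\tau(|Y|)$. On typical sets, $b=a$ and $d=c$. The functions $M$ and $c$ depend on $H$ only through its size.

Now take $H_1\subseteq H_2\subseteq V$ with $|H_1|=r$ and $|H_2|=m$. A subscript $j$ marks the objects associated with $H_j$. For arbitrary $Y,Z\subseteq V$, let
\begin{equation}\label{eq:g}
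g(Y,Z)=a_1(Y)a_2(Z)-b_1(Y)b_2(Z)+M_1(Y)d_2(Z)+d_1(Y)M_2(Z).
\end{equation}
The hard function is
\begin{equation}\label{eq:f}
f(\bx)=g(X,A)+g(A,X)-\kappa|A|,\qquad\text{where }\ \kappa=\frac{2L}{n}\bigl(c_1(V)+c_2(V)\bigr).
\end{equation}
The last term serves only to make $f(\zero)=0$.

\subsection{Properties of $g$ and $f$}

For a set function $h$ and $e\notin Y$, write $\partial_eh(Y)=h(Y\cup\{e\})-h(Y)$. Put $\Lambda=6+2\ln(1+2m/L)$.

\begin{lemma}\label{lem:gadget}
The functions associated with $H$ have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $0\le b\le\min\{a,M\}$.
\item $0\le\partial_eb\le1$ for all $e$, and $\partial_eb\le2\rho$ if $e\notin H$.
\item $2\le\partial_ec\le\Lambda$ and $\partial_ed\ge1$ for all $e$, and $c(\emptyset)=d(\emptyset)=0$.
\item Both $c$ and $c+b$ are submodular.
\item $d(Y)\ge|Y|\,c(V)/n$ for all $Y$, with equality for $Y=V$.
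\end{enumerate}
\end{lemma}
\begin{proof}
For $a>\tau$ we have $\tau<\phi(a,\tau)<2\tau$ and $a-\phi(a,\tau)=(a-\tau)^2/a$. This proves (i).

Regard $b$ and $c$ as functions of real variables $a\ge0$ and $y\in[0,n]$, where $y$ stands for $|Y|$. Let $\theta=\min\{1,\tau/a\}$, with $\theta=1$ at $a=0$. The function $\phi$ is continuously differentiable, with $\phi_a=\theta^2$ and $\phi_\tau=2(1-\theta)$. Adding $e$ moves $(a,y)$ by $(\alpha,1)$, where $\alpha=1$ if $e\in H$ and $\alpha=0$ otherwise. The derivative of $b$ in this direction is
\[
D_\alpha=\alpha\theta^2+2\rho(1-\theta).
\]
Since $2\rho\le1$, we have $0\le D_1\le1$ and $0\le D_0\le2\rho$. Integration proves (ii). The integrand $c'(y)$ lies in $[2,\Lambda]$, and $\partial_ed\ge\partial_ec-1$. This proves (iii).

For (iv), note that $c''(y)\le-2\rho/\tau(y)$, so $c$ is submodular. Move in a direction $(\beta,1)$ with $\beta\in\{0,1\}$. Where $a<\tau(y)$, the value $D_\alpha$ is constant. Where $a>\tau(y)$, the derivative of $\theta$ is $(\rho-\beta\theta)/a$, so the derivative of $D_\alpha$ is
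\[
\frac{2(\alpha\theta-\rho)(\rho-\beta\theta)}a.
\]
This is nonpositive if $\alpha=\beta$. If $\alpha\ne\beta$, it equals $2\rho(\theta-\rho)/a\le2\rho/\tau(y)$. The line crosses the boundary $a=\tau(y)$ at most once, and $D_\alpha$ is continuous there. Hence $D_\alpha+c'(y)$ is nonincreasing in both directions $(\beta,1)$. Integrating over a step $(\alpha,1)$ shows that $\partial_e(c+b)$ cannot increase when another element is added. This proves (iv).

Finally, $c$ is $6y-2y^2/n$ plus a concave function that vanishes at $0$. With $y=|Y|$, this gives
\[
c(Y)-y\,c(V)/n\ge2y(1-y/n).
\]
If $y\ge n/2$, then $\tau(y)\ge|H|$, so $Y$ is typical and $d(Y)=c(Y)$. If $y<n/2$, then $a(Y)-b(Y)\le y\le2y(1-y/n)$. This proves (v).
\end{proof}

Call a function $g(Y,Z)$ \emph{admissible} if it is nondecreasing and submodular in each argument separately, and the marginal gain of an element in either argument is nondecreasing in the other argument.

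\begin{lemma}\label{lem:g}
The function $g$ in~\eqref{eq:g} is admissible.
\end{lemma}
\begin{proof}
Fix $Z$, so that $a_2,b_2,M_2,d_2$ are constants. As a function of $Y$,
\[
g=\bigl[(a_2-M_2)\,a_1+d_2M_1\bigr]+(M_2-b_2)(c_1+b_1)+b_2\,c_1.
\]
The bracket is modular. The other two terms are submodular by Lemma~\ref{lem:gadget}(i) and (iv). The argument for $Z$ is symmetric.

Next, let $e\notin Y$ and $e'\notin Z$, where $e=e'$ is allowed. The mixed difference of $g$ for adding $e$ to $Y$ and $e'$ to $Z$ is
\[
\partial_ea_1\,\partial_{e'}a_2-\partial_eb_1\,\partial_{e'}b_2+2\rho_1\,\partial_{e'}d_2+2\rho_2\,\partial_ed_1.
\]
Only the second term can be negative, and we bound it by Lemma~\ref{lem:gadget}(ii) and (iii). If $e\in H_1$ and $e'\in H_2$, then $\partial_eb_1\,\partial_{e'}b_2\le1$, which is the first term. If $e\notin H_1$, the product is at most $2\rho_1$, and so at most the third term. If $e'\notin H_2$, it is at most the fourth term. Thus every mixed difference is nonnegative.

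It follows that each marginal gain in $Y$ is at least the corresponding gain of $g(Y,\emptyset)=2L\,d_1(Y)$, which is positive. The same holds for $Z$, so $g$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:lift}
For every admissible $g$ and every $\kappa\ge0$, the function $f(\bx)=g(X,A)+g(A,X)-\kappa|A|$ is $k$-submodular, and $\Delta_{e,i}f\ge0$ for all $i\ge2$.
\end{lemma}
\begin{proof}
The function $\hat g(Y,Z)=g(Y,Z)+g(Z,Y)$ is symmetric and admissible. For $e\notin Y$, let $\gamma_e(Y;Z)=\hat g(Y\cup\{e\},Z)-\hat g(Y,Z)$. This quantity is nonnegative, nonincreasing in $Y$, and nondecreasing in $Z$. An unassigned element $e$ lies in $A\setminus X$, and
\[
\Delta_{e,i}f(\bx)=\gamma_e(X;A)\quad(i\ge2),\qquad \Delta_{e,1}f(\bx)=\kappa-\gamma_e(A\setminus\{e\};X).
\]
Extending $\bx$ enlarges $X$ and shrinks $A$, so neither expression increases. This is orthant submodularity. Since $X\subseteq A\setminus\{e\}$, we have $\gamma_e(X;A)\ge\gamma_e(A\setminus\{e\};X)\ge0$. This gives pairwise monotonicity and the last claim.
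\end{proof}

\begin{lemma}\label{lem:opt}
The function $f$ in~\eqref{eq:f} is nonnegative, has $f(\zero)=0$, and has $\OPT\ge rm/2$.
\end{lemma}
\begin{proof}
We have $a_1a_2\ge b_1b_2$, $d_j\ge0$ and $M_j\ge2L$. Therefore
\[
g(X,A)\ge a_1(X)a_2(A)-b_1(X)b_2(A)+2L\,d_2(A),\qquad g(A,X)\ge2L\,d_1(A).
\]
By Lemma~\ref{lem:gadget}(v), $2L(d_1(A)+d_2(A))\ge\kappa|A|$. Hence
\begin{equation}\label{eq:low}
f(\bx)\ge a_1(X)a_2(A)-b_1(X)b_2(A)\ge0.
\end{equation}
For $\bx=\zero$ we have $X=\emptyset$ and $A=V$, so $f(\zero)=2L(d_1(V)+d_2(V))-\kappa n=0$.

Some fair assignment has $X=H_1$ and $A=H_2$. By~\eqref{eq:low}, Lemma~\ref{lem:gadget}(i) and~\eqref{eq:range}, its value is at least
\[
rm-M_1(H_1)\,m=m\Bigl(r-2L-\frac{4r^2}n\Bigr)\ge\frac{rm}2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

Choose $H_2$ uniformly among the $m$-subsets of $V$, and $H_1$ uniformly among the $r$-subsets of $H_2$. By Lemmas~\ref{lem:g}--\ref{lem:opt}, every resulting $f$ is a valid input with the properties stated in the theorem. By symmetry, $\OPT$ is the same for all choices.

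\noindent\textbf{A fixed query reveals nothing.} Each $H_j$ is uniformly distributed among the sets of its size. The moment generating function for sampling without replacement is at most that for sampling with replacement~\cite[Theorem~4]{Hoe}. For every fixed $Y$, this gives
\[
\E\,\mathrm e^{|Y\cap H_j|}\le\Bigl(1+(\mathrm e-1)\frac{|H_j|}n\Bigr)^{|Y|}\le \mathrm e^{\rho_j|Y|}.
\]
By Markov's inequality, $Y$ fails to be typical for $H_j$ with probability at most $\mathrm e^{-L}$. Define
\[
g_0(Y,Z)=M_1(Y)c_2(Z)+c_1(Y)M_2(Z),\qquad f_0(\bx)=g_0(X,A)+g_0(A,X)-\kappa|A|.
\]
The function $f_0$ does not depend on the hidden sets. If $X$ and $A$ are both typical for both hidden sets, then $f(\bx)=f_0(\bx)$. Thus, for every fixed $\bx$,
\begin{equation}\label{eq:hide}
\Pr[f(\bx)\ne f_0(\bx)]\le4\mathrm e^{-L}.
\end{equation}

\noindent\textbf{Fair assignments have small value under $f_0$.} Let $|X|\le r$ and $|A|\le m$. Since $c_j(Y)\le\Lambda|Y|$,
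\begin{align*}
g_0(X,A)&\le2\Lambda\bigl[(L+2r^2/n)\,m+r\,(L+2m^2/n)\bigr],\\
g_0(A,X)&\le2\Lambda\bigl[(L+2rm/n)\,r+m\,(L+2rm/n)\bigr].
\end{align*}
Using $r\le m$ and Lemma~\ref{lem:opt}, we obtain
\begin{equation}\label{eq:small}
f_0(\bx)\le8\Lambda\,rm\Bigl(\frac Lr+\frac{2m}n\Bigr)\le16\Lambda\Bigl(\frac Lr+\frac{2m}n\Bigr)\OPT.
\end{equation}

\noindent\textbf{Adaptive algorithms.} We may assume that the algorithm makes at most $N$ evaluations and returns a fair assignment whatever answers it receives. Fix its random bits and answer its queries with $f_0$. This determines at most $N$ queries and one output, none of which depends on the hidden sets. By~\eqref{eq:hide}, the functions $f$ and $f_0$ agree on all of them, except with probability at most $4(N+1)\mathrm e^{-L}\le1/n$.

When they agree, the run on $f$ makes the same queries and returns the same output, whose value obeys~\eqref{eq:small}. Otherwise the output has value at most $\OPT$. Averaging over the random bits, some choice of $H_1,H_2$ gives expected value at most
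\[
\Bigl[16\Lambda\Bigl(\frac Lr+\frac{2m}n\Bigr)+\frac1n\Bigr]\OPT.
\]
Since $\Lambda=O(\ln(2+m/L))$ and $m\ge1$, the theorem follows. \hfill$\Box$

\subsection{Explicit Objectives}\label{sec:explicit}

For $1\le m\le n/2$, the \emph{partition constraint} with parameter $m$ requires exactly $n-m$ elements of type~1 and exactly $m$ of type~2. It has $B=n$ and $r=m$.

Given a graph on $V$, let $g(Y,Z)$ be one quarter of the number of ordered adjacent pairs in $Y\times Z$. This function is admissible, so Lemma~\ref{lem:lift} with $\kappa=0$ gives a nonnegative $k$-submodular function. Up to scaling, it is the example from the introduction. Under the partition constraint we have $X=A$, and its value is the number of edges inside $X$.

Problem~\ref{prob} therefore contains Densest $m$-Subgraph exactly. Manurangsi~\cite{Man} proved that, under the Exponential Time Hypothesis, the latter has no deterministic polynomial-time algorithm with ratio $n^{-1/(\log\log n)^{\eta}}$, for some constant $\eta>0$. The same bound follows for Problem~\ref{prob} with explicitly given objectives.

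\section{The Computational Price of Fairness}\label{sec:price}

For $N$ polynomial in $nk$, take $L=\ln(8Nn)$ and $t=1$. Theorems~\ref{th:alg} and~\ref{th:hard} then differ by a factor $O(\log^2(nk))$ for every fairness constraint with $r\ge1$. For $r=0$, Theorem~\ref{th:alg} gives a constant ratio. This is the classification stated in the introduction. We record three consequences.

\begin{corollary}\label{cor:price}
Fix $k\ge2$. The following hold for Problem~\ref{prob}, and each lower bound holds for a partition constraint.
\begin{enumerate}[label=(\alph*),nosep]
\item Ratio $\Omega(n^{-1/2})$ is attainable in polynomial time. Every algorithm that makes polynomially many evaluations has ratio $O(n^{-1/2}\log^{3/2}n)$.
\item For fixed $0<\epsilon<1/2$, ratio $n^{-1/2+\epsilon}$ is attainable with $\exp(O(n^{2\epsilon}\log n))$ evaluations, and it requires $\exp(\Omega(n^{2\epsilon}/\log^3n))$ evaluations.
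\item Fix $0<q\le1/2$. If all lower bounds are at most $(1-q)n$, then ratio $\Omega(q)$ is attainable in polynomial time. For large $n$, every algorithm for this class that makes at most $\mathrm e^{q^2n}/(8n)$ evaluations has ratio $O(q\log(1/q))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $r\le m$, we have $\max\{m/n,\min\{1,t/r\}\}\ge\sqrt{t/n}$ for $1\le t\le n$. Theorem~\ref{th:alg} gives the algorithms, with $t=1$ in (a) and (c) and $t=\Theta(n^{2\epsilon})$ in (b).

For the lower bounds, apply Theorem~\ref{th:hard} with $r=m$. In (a), take $L=\ln(8Nn)=O(\log n)$ and $m=\lceil\sqrt{nL}\rceil$. In (b), take $L=\ln(8Nn)$ and $m=\lceil n^{1/2+\epsilon}/\ln^2n\rceil$. Then $(m/n)\ln n=o(n^{-1/2+\epsilon})$, so the required ratio forces $L=\Omega(m\,n^{-1/2+\epsilon}/\ln n)=\Omega(n^{2\epsilon}/\ln^3n)$. In (c), take $m=\lceil qn\rceil$ if $q\le1/4$, $m=\lfloor n/2\rfloor$ otherwise, and $L=q^2n$. For $q>1/4$ the claimed bound is a constant and holds trivially.
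\end{proof}

\section{Conclusion}

We determined the approximability of fair $k$-submodular maximization for every choice of lower bounds, upper bounds and budget, up to logarithmic factors. Fairness costs only a constant factor when no type is required on almost all elements, or when only a bounded number of elements can take the other types. Between these regimes the loss grows to about $\sqrt n$, even with two types. Two questions remain open here: the exact logarithmic factors, and the optimal constant for monotone objectives with arbitrarily many types.

\end{document}
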